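# Learning Halfspaces from Independent Examples in Linear Memory with Subpolynomial Dependence on the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The perceptron stores one weight vector, and its cost is polynomial in the inverse margin $1/\gamma$. Polynomial-time methods that avoid this cost store a $d\times d$ matrix. We show that with i.i.d. examples the matrix can be used without being stored. Consider any distribution on bounded-precision points of the unit ball in $\mathbb R^d$ that is separable with known margin $\gamma$. A one-pass confidence-weighted algorithm finds a halfspace of error $\epsilon$, with probability $1-\epsilon$, using $O(d\log(d/\epsilon\gamma))$ bits in total. For every fixed $c>0$, its time and sample size are at most $\mathrm{poly}(d/\epsilon)\,\gamma^{-c}$. At margin $d^{-\alpha}$, with $\alpha\ge1$ and $\epsilon$ fixed, they are $d^{O(\sqrt\alpha)}$, against $d^{2\alpha}$ in the perceptron bound. With a decision list as output and somewhat more memory, the same time bound gives error $\eta+\epsilon$ under Massart noise of rate at most $\eta$.

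## 1 Introduction

Learners for linear classifiers trade memory against sensitivity to the geometry of the data. The perceptron keeps $d$ numbers and makes up to $1/\gamma^2$ mistakes [17]. Rescaling and cutting-plane methods depend only logarithmically on $1/\gamma$ [11, 18], but keep $d^2$ numbers.

Confidence-weighted (CW) learning faces the same choice. Crammer, Dredze and Pereira [7] maintain a mean $\mu$ and a square root $\Upsilon$ of a covariance matrix, and impose the confidence constraint $y(\mu\cdot x)\ge\phi\|\Upsilon x\|$. They give a full version and a diagonal one, and leave very large feature sets for future work. This raises a general question: how much of the benefit of a full covariance is available to a learner that cannot store it?

For independent examples, we show that enough is available to beat every fixed power of $1/\gamma$, at a polynomial cost in $d/\epsilon$. The starting point is that the CW inverse covariance is a weighted sum of outer products of examples. If a few vectors determine the weights, any entry of such a sum can be estimated again from fresh data. Each covariance update then adds a level of recursion, so there must be very few updates. Our main technical contribution is a rule that needs only $O(1+\sqrt{\log(1/\gamma)/\log d})$ of them, for every distribution with margin $\gamma$. On separable data the whole recursion fits in a constant multiple of the space needed for one weight vector.

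This is a result about complexity. The exponents are large, and the bound improves on the perceptron's only when $1/\gamma$ exceeds a large fixed power of $d/\epsilon$. We report no experiments. Independence also matters: against adversarially chosen constraints, finding a feasible point in near-linear memory is known to require polynomially many queries in $1/\gamma$ over a wide range of margins [1].

We first fix the model and give the update rule. We then show that recomputation is exact, bound the error, and treat label noise and online mistakes. Related work is discussed last.

## 2 Linear Classification with Bounded Memory

Examples $(x,y)\in\mathbb R^d\times\{-1,+1\}$, with $d\ge2$, are drawn independently from an unknown distribution. We assume that, for some unit vector $w^*$ and a known $\gamma\in(0,1]$,
$$\|x\|\le1\quad\text{and}\quad|w^*\cdot x|\ge\gamma\quad\text{almost surely}.\tag{1}$$
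Coordinates are binary fractions of $O(\log(d/\gamma))$ bits. Real inputs can be truncated to this precision while keeping half the margin.

In the *separable* case, $y=\operatorname{sign}(w^*\cdot x)$. In the *noisy* (Massart) case,
$$\Pr[y\ne\operatorname{sign}(w^*\cdot x)\mid x]\le\eta$$
for a known $\eta<1/2$. The accuracy parameter is $\epsilon\in(0,1/2)$. In the noisy case we also assume $\epsilon\le1-2\eta$.

The learner sees each example once and may toss coins. Its memory includes all working space and any random bits it retains. Time is measured in bit operations. Logarithms are binary, and $O(\cdot)$ hides absolute constants. Write
$$D=d\log(2/\gamma),\qquad\Lambda=\sqrt{\log D\cdot\log(2/\gamma)}.$$

## 3 Update Rule

Let $C_0$ be a sufficiently large constant, and let $\rho$ be the least power of two that is at least $\max\{2^\Lambda,\,C_0D/\epsilon\}$. Set
$$L=\left\lceil\frac{\log(2/\gamma)}{\log\rho}\right\rceil,\quad R=\rho^{11},\quad\lambda=R^{-2},\quad\tau=\rho^{-24},\quad\zeta=\rho^{-26}.$$
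These choices give
$$d,\,L\le\epsilon\rho/C_0,\qquad\rho^{-L}\le\gamma/2,\qquad L\log\rho=O(\log(d/\epsilon\gamma)).\tag{2}$$
A vector or matrix is *short* if its entries have $O(\log\rho)$ bits on each side of the binary point.

There are $L$ rounds, numbered from zero. Round $k$ determines a short vector $v_k$ and a short invertible matrix $B_k$. These define
$$\Upsilon_k=B_0\cdots B_{k-1},\qquad w_k=\Upsilon_kv_k,\qquad\mu_k=\sum_{j<k}w_j,$$
with $\Upsilon_0=I$ and $\mu_0=0$. The covariance is $\Sigma_k=\Upsilon_k\Upsilon_k^\top$. None of these matrices is stored.

The two cases use different choices of a raw example weight $\bar\pi_k$, a link function $f$, and a damping function $\kappa_k$.

**Separable case.** Let $\bar\pi_k=1/(1+y\,\mu_k\cdot x)$ if the denominator is positive, and $\bar\pi_k=0$ otherwise. Let
$$f(m)=\begin{cases}1/(1+m)&m\ge0,\\1+\rho\min\{|m|,1\}&m<0,\end{cases}\qquad
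\kappa_k(m)=\begin{cases}1/(1+m)&m\ge-1/2,\\0&m<-1/2.\end{cases}$$

**Noisy case.** Round $k$ also selects a threshold $t_k\in(0,1]$. Let $\bar\pi_k$ be the indicator that $|w_j\cdot x|<t_j$ for all $j<k$. Fix a multiple $\beta$ of $1/\rho$ with $1/\rho\le1-2\eta-\beta\le2/\rho$, so that $0\le\beta\le1$. Writing clip for projection onto $[-1,1]$, let
$$f(m)=\frac{1-\beta\operatorname{clip}(\rho m)}{\max\{1,|m|\}},\qquad\kappa_k(m)=\mathbf 1[|m|<t_k].$$

In both cases,
$$0\le f\le2\rho,\qquad f\text{ is }2\rho\text{-Lipschitz},\qquad mf(m)\le1,\qquad0\le\kappa_k\le2.\tag{3}$$

### 3.1 Testing Confidence

At the start of round $k\ge1$, draw 27 *probes* $r_{k,i}$ independently and uniformly from $\{1,\dots,\rho^2\}^d$. An example receives weight $\pi_k=\bar\pi_k$ if
$$\bar\pi_k\,|(\Upsilon_kr_{k,i})\cdot x|\le1\quad\text{for all }i,\tag{4}$$
and $\pi_k=0$ otherwise. Set $\pi_0=1$. For the analysis, define $\pi_L$ by one further draw of probes.

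In the separable case, (4) is a sampled confidence constraint. It asks that each weight vector $\mu_k\pm\Upsilon_kr_{k,i}$ have signed margin at least $-1$.

Define the transformed example and a restricted expectation by
$$a_k=y\,\pi_k\Upsilon_k^\top x,\qquad\mathrm E_k[\varphi]=\mathrm E\big[\varphi\,\mathbf 1[\|a_k\|\le1]\big].$$
Here the expectation is over a fresh example, with the algorithm's choices fixed.

Every statistic we need has the form $\mathrm E_k[\varphi]$, where $|\varphi|\le2\rho$ whenever $\|a_k\|\le1$. To *estimate* it, we evaluate $\varphi$ on $\rho^{51}$ fresh examples, project each value onto $[-2\rho,2\rho]$, round it to a multiple of $\tau/4$, and average. This does not require computing $\|a_k\|$. An estimate is *accurate* if it is within $\tau$ of $\mathrm E_k[\varphi]$.

### 3.2 Updating the Mean

Let $g_k(v)=\mathrm E_k[f(v\cdot a_k)\,a_k]$. Starting from $v=0$, repeat the following.

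1. Estimate $g_k(v)$ one coordinate at a time. Subtract $\lambda v$ and round to multiples of $\tau$, obtaining $G$.
2. If $\|G\|\le\lambda/2$, stop and set $v_k=v$. Otherwise replace $v$ by $v+G/(4\rho)$.

Write $m_k=v_k\cdot a_k=\pi_k\,y\,(w_k\cdot x)$.

**Lemma 1.** *As long as its estimates are accurate, the loop has short iterates and runs for at most $\rho^{O(1)}$ steps. If it stops with all estimates accurate, then*
$$\|g_k(v_k)\|\le2/R,\qquad\mathrm E_k[m_kf(m_k)]\ge-\lambda.\tag{5}$$

This lemma and all later statements are proved in the appendix.

In the noisy case, we next choose $t_k\in\{1/\rho,2/\rho,\dots,1\}$ to maximize the estimate of
$$\Gamma_k(t)=\mathrm E_k\big[(\operatorname{sign}(m_k)-\beta)\,\mathbf 1[|m_k|\ge t]\big].$$

### 3.3 Updating the Covariance

Let $C_k=\mathrm E_k[\kappa_k(m_k)^2a_ka_k^\top]$. Draw one shift $\xi_k$ uniformly from the multiples of $\rho^{-3}$ in $[0,1)$, and define a symmetric integer matrix by
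$$(N_k)_{ij}=\lfloor R(C_k)_{ij}+\xi_k\rfloor+2d\,\mathbf 1[i=j].\tag{6}$$
The rounding error has entries of magnitude below one, hence spectral norm at most $d$. Since $0\preceq C_k\preceq4I$,
$$dI+RC_k\preceq N_k\preceq3dI+RC_k\preceq5RI.\tag{7}$$

Let $[\cdot]$ round each entry of a matrix down to a multiple of $R^{-2}$. Define
$$S(N)=\sum_{j=0}^{\log R}\big[2^j(N+4^jI)^{-1}\big],\qquad B_k=\rho^2S(N_k).\tag{8}$$

**Lemma 2.** *Let $N$ be a symmetric integer matrix with $I\preceq N\preceq5RI$. Then $S(N)$ is short, and the singular values of $N^{1/2}S(N)$ lie in $[1/4,5]$. Any entry of $S(N)$ can be computed deterministically in $O(d\log\rho)$ bits, with $(d\log\rho)^{O(1)}$ operations and reads of entries of $N$.*

Up to constant factors in the positive semidefinite order, the update is therefore
$$\Sigma_{k+1}^{-1}\approx\rho^{-4}\Big(d\,\Sigma_k^{-1}+R\,\mathrm E_k\big[\pi_k^2\kappa_k(m_k)^2xx^\top\big]\Big).$$
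This is a rescaled population analogue of the update in [7, Eq. (9)].

### 3.4 Recomputing the Covariance

The following mutually recursive procedures replace the stored matrices.

- **Expand$(k,V)$** takes a short matrix $V$ with at most 30 columns. It sets $W=V$ and $\mu=0$. For $j=k-1,\dots,0$, it replaces $(W,\mu)$ by $(B_jW,\ v_j+B_j\mu)$, requesting the entries of $B_j$ one at a time. It returns $(\Upsilon_kV,\mu_k)$ in exact arithmetic.
- **An entry of $B_j$** is computed by Lemma 2, requesting entries of $N_j$ as needed.
- **An entry of $N_j$** is computed from (6), using the stored shift and a new estimate of the corresponding entry of $C_j$.
- **An estimate at level $j$** begins with one call to Expand$(j,V)$. The columns of $V$ are the probes of round $j$, the relevant vector $v$ or $v_j$, and at most two coordinate vectors. The returned vectors suffice to evaluate $\varphi$ on all $\rho^{51}$ examples without further recursion. In the noisy case, the earlier vectors $w_0,\dots,w_{j-1}$ are also needed and are kept in memory.

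> **Input:** $d,\gamma,\epsilon$, and $\eta$ in the noisy case.
>
> **For** $k=0,\dots,L-1$:
> 1. If $k\ge1$, draw and store the probes $r_{k,i}$.
> 2. Compute and store $v_k$ as in Section 3.2.
> 3. In the noisy case, compute and store $t_k$ and $w_k$.
> 4. Draw and store $\xi_k$. This fixes $B_k$ through (6) and (8).
>
> **Output, separable case:** $\mu_L$, computed by Expand.
>
> **Output, noisy case:** the rule that predicts $\operatorname{sign}(w_k\cdot x)$ for the first $k$ with $|w_k\cdot x|\ge t_k$, and $+1$ if there is none.

*Figure 1: The algorithm. If it is about to exceed the time or memory bound of Lemma 3, it halts with an arbitrary output.*

## 4 Analysis

We first show that fresh data reproduce the same matrices each time. We then show that every round gains a factor $\rho$ against the margin.

### 4.1 Invariance to Resampling

Call a run *good* if:

- it finishes without being cut off;
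- all its estimates are accurate;
- every requested entry of $N_k$ or $B_k$ is returned exactly; and
- $\Pr[\|a_k\|>1]\le\zeta$ for all $k\le L$.

**Lemma 3.** *With suitable constants in the following limits, the run is good with probability at least $1-\epsilon$. The limit on time and examples is $\rho^{O(1)}$. The limit on memory is $O(dL\log\rho)$ bits in the separable case and $O(dL^2\log\rho)$ bits in the noisy case.*

The large factors, namely the sample size of an estimate and the number of gradient steps, enter the time bound only once. Each level of recursion multiplies it by just $(d\log\rho)^{O(1)}$. Balancing these two costs gives the square root in $\Lambda$.

### 4.2 The Error Bound

Let $u_k=\Upsilon_k^{-1}w^*$. An example is *lost* in round $k$ if $\pi_k>0$ and $\kappa_k(m_k)>0$, but $\pi_{k+1}=0$.

**Lemma 4.** *On a good run, for every $k<L$,*
$$\|u_{k+1}\|\le\|u_k\|/\rho,\qquad\Pr[\text{lost in round }k]\le2/\rho.$$
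*Moreover, $\Pr[\pi_L>1/2]\le\zeta$.*

In the separable case, a small positive weight means a large positive margin. This gives the main result.

**Theorem 5.** *For i.i.d. separable examples as in Section 2, the algorithm of Fig. 1 outputs, with probability at least $1-\epsilon$, a vector $\mu$ such that $\Pr[y\,\mu\cdot x\le0]\le\epsilon$. It uses*
$$O\!\left(d\log\frac d{\epsilon\gamma}\right)\text{ bits of memory},$$
*and its time and number of examples are at most*
$$(D/\epsilon)^{O(1)}\;2^{O\left(\sqrt{\log D\,\log(2/\gamma)}\right)}.\tag{9}$$

For every $\theta>0$ we have $2\Lambda\le\theta^{-1}\log D+\theta\log(2/\gamma)$. Thus (9) is at most $\mathrm{poly}(d/\epsilon)\gamma^{-c}$ for every fixed $c>0$, with a polynomial that depends on $c$. If $\gamma=d^{-\alpha}$ with $\alpha\ge1$ and $\epsilon$ fixed, it is $d^{O(\sqrt\alpha)}$.

For $\gamma\le1/d$ and $\gamma\le\epsilon\le1/4$, the memory bound is optimal among learners whose final state determines a weight vector. The reason is a counting argument.

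**Proposition 6.** *Let $d$ be sufficiently large and $\gamma\le1/d$. Suppose a learner's final memory state determines a weight vector that has error at most $1/4$ with positive probability, on every separable distribution of Section 2. Then the learner needs $\Omega(d\log(1/\gamma))$ bits.*

## 5 Label Noise and Online Mistakes

The same lemmas cover the noisy case.

**Theorem 7.** *For i.i.d. examples with Massart noise as in Section 2, the algorithm of Fig. 1 outputs, with probability at least $1-\epsilon$, a decision list of error at most $\eta+\epsilon$. The list has*
$$L\le1+\sqrt{\log(2/\gamma)/\log D}$$
*rules. The time and number of examples obey (9), and the memory is $O(Ld\log(d/\epsilon\gamma))$ bits.*

The guarantee is relative to the noise bound $\eta$, rather than to the error of $w^*$. When $1/\gamma$ is polynomial in $d$, the number of rules is constant.

Boosting by filtering [12] turns Theorem 5 into a mistake bound.

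**Corollary 8.** *On $T\ge2$ i.i.d. separable examples as in Section 2, there is an online learner with $O(d\log(d/\gamma)\log T)$ bits whose expected number of mistakes is at most $D^{O(1)}2^{O(\Lambda)}\log^3T$. It predicts with majority votes of halfspaces.*

## 6 Related Work

The second-order perceptron [4] and full CW learning [7] keep a matrix of feature correlations. We take from [7] the square-root representation, the confidence constraint and the form of the covariance update. Our theorems do not apply to its original update rule.

To our knowledge, published distribution-free guarantees in near-linear memory are polynomial in $1/\gamma$ or exponential in $d$. The smooth perceptron takes $O(\sqrt{\log n}/\gamma)$ passes over $n$ points [21]. Recursive cutting planes reach linear memory with $(O(\log(1/\gamma)))^d$ queries [2], which is preferable to (9) at extremely small margins. Kelner et al. [15] give recursive low-memory gradient methods for objectives that decompose into a few well-conditioned scales. We assume no such structure.

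The closest geometric predecessors are the rescaled perceptron [11] and the multi-rank rescalings of Hoberg and Rothvoss [13] and of Dadush, Végh and Zambelli [8]. The latter two use the fact behind (11) below: a short weighted average of constraints gives a second-moment matrix that is small on feasible directions. Their analyses allow a number of rescalings proportional to $d$, which would make our recursion exponential in $d$. Lemma 4 removes this factor by taking large steps and giving up a small fraction of the distribution. Discarding examples of large transformed norm goes back to Blum et al. [3].

Randomly shifted rounding as a way to make recursive recomputation consistent is due to Saks and Zhou [19], whose analysis also has a square-root balance. Impagliazzo et al. [14] use such rounding for reproducible statistical queries. The computation in Lemma 2 combines classical tools; see [16] for much faster linear algebra in linear space.

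Our noisy link is a smoothed, margin-reweighted LeakyReLU gradient, following work on Massart noise [10, 6, 5]. The form of the decision list comes from [10]. The new feature of Theorem 7 is its combination of memory and margin dependence.

On the negative side, Blanchard [1] considers feasibility with an adversarial separation oracle and inner radius $e^{-d^{o(1)}}\le\gamma\le d^{-1/2}$. For $0\le\delta\le1/4$, randomized algorithms with fewer than $d^{1+\delta}$ bits need $d^{-2\delta}\gamma^{-2(1-4\delta)+o(1)}$ queries. Yu and Blanchard [22] study higher accuracies. Dagan, Kur and Shamir [9] prove a quadratic memory bound for separating a fixed data set in one pass. Sharan, Sidford and Valiant [20] prove a memory–sample tradeoff for high-precision regression. None of these bounds covers classification error on i.i.d. data.

## 7 Conclusion

With independent examples, a learner can recover a full covariance from the stream whenever it needs one. Combined with an update that changes the covariance only a few times, this learns separable halfspaces in the memory of a constant number of weight vectors, with subpolynomial dependence on the inverse margin. We have not shown that the square root in (9) is optimal. Other remaining questions are whether the noisy learner can output a single halfspace, and whether the exponents can be made practical.

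## Appendix: Proofs

Numerical inequalities below use (2) and the choice of a large $C_0$.

### Lemma 1

Let $h(m)=\int_0^mf$ and
$$F(v)=\mathrm E_k[h(v\cdot a_k)]-\lambda\|v\|^2/2.$$
By (3), the gradient $\nabla F(v)=g_k(v)-\lambda v$ is $4\rho$-Lipschitz. Accurate estimates give $\|G-\nabla F(v)\|\le2\tau\sqrt d\le\lambda/8$. When $\|G\|>\lambda/2$, the step therefore increases $F$ by at least
$$\frac{\|G\|^2-\lambda\|G\|/8}{4\rho}-\frac{\|G\|^2}{8\rho}\ \ge\ \frac{\|G\|^2}{16\rho}\ \ge\ \frac{\lambda^2}{64\rho}.$$

We have $F(0)=0$ and $F(v)\le2\rho\|v\|-\lambda\|v\|^2/2\le2\rho^2/\lambda$. So there are at most $128\rho^3/\lambda^3$ steps, and every iterate has norm at most $4\rho/\lambda$. The coordinates of an iterate are multiples of $\tau/(4\rho)$, so it is short.

At termination, $\|g_k(v)-\lambda v\|\le\lambda$. Hence
$$\lambda\|v\|^2-\lambda\|v\|\ \le\ v\cdot g_k(v)=\mathrm E_k[m_kf(m_k)]\ \le\ 1.$$
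The left side is at least $-\lambda$, which gives the second claim of (5). The same display gives $\|v\|\le R+1$, and so $\|g_k(v)\|\le\lambda(R+2)\le2/R$. ∎

### Lemma 2

**Approximation.** Let $\bar S$ be the sum in (8) without rounding. For an eigenvalue $t$ of $N$, put $q_j=2^j/\sqrt t$. The corresponding eigenvalue of the symmetric matrix $N^{1/2}\bar S$ is
$$\sum_j\frac1{q_j+1/q_j}.$$
This is at most $\sum_j\min\{q_j,1/q_j\}\le4$. Since $1\le t\le5R\le R^2$, some $q_j$ lies in $[1,2]$, so it is at least $2/5$. Also,
$$\|N^{1/2}(S(N)-\bar S)\|\le\sqrt{5R}\,d\,(1+\log R)R^{-2}\le1/10.$$
The singular value bounds follow. The entries of $S(N)$ are multiples of $R^{-2}$ of magnitude at most 5, so $S(N)$ is short.

**Computation.** By Cramer's rule, it suffices to compute $O(\log R)$ determinants in turn and perform integer divisions. Each is the determinant of an integer matrix $M$ of order $n\le d$ with entries bounded by $2R^2$. Thus $|\det M|\le2^P$ for some $P=O(d\log\rho)$.

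Fix a prime $p>d$. For each coordinate vector $e_i$, compute $Me_i,M^2e_i,\dots,M^ne_i$ modulo $p$, keeping only two consecutive vectors. Add their $i$th coordinates to $n$ accumulators. This gives $\operatorname{Tr}M^j\bmod p$ for all $j\le n$, using $n^4$ entry reads and storing $O(n)$ residues. Newton's identities then give $\det M\bmod p$. They divide only by $1,\dots,n$, which are invertible modulo $p$.

Run through successive primes above $d$, combining residues by the Chinese remainder theorem, until the modulus exceeds $2^{P+1}$. At most $P+2$ primes are needed, and each has magnitude $P^{O(1)}$. The modulus and the combined residue occupy $O(P)$ bits and determine the signed determinant. The stated bounds follow. ∎

### Lemma 3

We identify three kinds of failure, bound the resources used before the first failure, and take a union bound.

**Probe failures.** Fix everything before the probes of round $k$ are drawn. This fixes the function $\bar a=y\bar\pi_k\Upsilon_k^\top x$ of the example.

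If $\|\bar a\|>1$, some coordinate of $\bar a$ exceeds $1/\sqrt d$ in magnitude. Given the other coordinates of a probe $r$, at most $2\sqrt d+1$ values of that coordinate satisfy $|r\cdot\bar a|\le1$. The example therefore passes (4) with probability at most
$$\left(\frac{2\sqrt d+1}{\rho^2}\right)^{27}\le\rho^{-27}.$$
Averaging over examples and applying Markov's inequality, the probes give $\Pr[\|a_k\|>1]>\zeta$ with probability at most $1/\rho$. Call this a probe failure. For $k=0$, we always have $\|a_0\|\le1$.

**Shift failures.** The matrix $C_k$ is fixed before $\xi_k$ is drawn. A shift failure occurs if some $R(C_k)_{ij}+\xi_k$ is at distance less than $\rho^{-3}$ from an integer. Each entry excludes at most two of the $\rho^3$ shifts. The failure probability is at most $2d^2/\rho^3\le1/\rho$.

**Sampling failures.** A sampling failure occurs if an average differs by more than $\tau/2$ from its expectation given the past. Each average uses fresh examples, so Hoeffding's inequality bounds this probability by
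$$2\exp\!\left(-\frac{\rho^{51}\tau^2}{32\rho^2}\right)=2e^{-\rho/32}.$$

**Correctness before the first failure.** We use induction on the order in which calls return. If the entries supplied to Expand are exact, its output is exact. The estimate that uses this output has bias at most $2\rho\zeta+\tau/4\le\tau/2$, so it is accurate. Since $R\tau<\rho^{-3}$, an accurate estimate of $(C_k)_{ij}$ gives exactly the floor in (6). Exact entries of $N_k$ give exact entries of $B_k$.

**Time.** An entry of $B_j$ needs $(d\log\rho)^{O(1)}$ estimates at level $j$. Apart from its call to Expand, an estimate takes time $\rho^{O(1)}$. The time $T_k$ of Expand at level $k$ therefore satisfies
$$T_k\le A+Q\sum_{j<k}T_j,\qquad A=\rho^{O(1)},\quad Q=(d\log\rho)^{O(1)}.$$
Hence $T_k\le A(1+Q)^k$.

If $L=1$, this is $\rho^{O(1)}$. If $L\ge2$, then $\log\rho<\log(2/\gamma)$, so $Q=D^{O(1)}$. In that case
$$L\log D\le\frac{2\log(2/\gamma)\log D}{\log\rho}=\frac{2\Lambda^2}{\log\rho}\le2\log\rho,$$
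and again $T_k\le\rho^{O(1)}$ for $k\le L$. By Lemma 1, the main program requests $\rho^{O(1)}$ estimates and expansions. The total time, and with it the number of examples, is $\rho^{O(1)}$.

**Memory.** The stored probes, shifts, thresholds and vectors $v_k$ occupy $O(dL\log\rho)$ bits.

Consider a call to Expand at level $k$ that is waiting for an entry of $B_j$, where $j<k$. It holds a constant number of vectors, each built from short vectors by at most $k-j$ multiplications by short matrices and additions. Since $d\le\rho$, they occupy $O(d(k-j)\log\rho)$ bits. The pending determinant computation adds $O(d\log\rho)$ bits. The next call to Expand on the stack is at level $j$.

The levels on the stack thus form a decreasing sequence $L\ge k_0>k_1>\cdots$, and the waiting calls together use
$$O\Big(d\log\rho\sum_i(k_i-k_{i+1})\Big)=O(dL\log\rho)\text{ bits}.$$

At most one estimate is reading examples at any time. It holds a constant number of vectors with $O(L\log\rho)$ bits per coordinate, including the current example. It evaluates $\varphi$ using their inner products and a constant number of rational operations and comparisons. This also fits in $O(dL\log\rho)$ bits. In the noisy case, storing $w_0,\dots,w_{L-1}$ and testing their thresholds adds $O(dL^2\log\rho)$ bits.

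**Union bound.** Set the limits in Fig. 1 to the bounds just derived. The run cannot be cut off before a failure, and at most $\rho^{O(1)}$ averages are formed. The probability of any failure is at most
$$2L/\rho+\rho^{O(1)}e^{-\rho/32}\le\epsilon.$$
A run with no failure is good. ∎

### Lemma 4

Fix $k$ and write $a,u,m,C,N,B$ for $a_k,u_k,m_k,C_k,N_k,B_k$. Let $\kappa=\kappa_k(m)$ and $g=g_k(v_k)$. Note that $u\cdot a=y\pi_k(w^*\cdot x)$.

**The gradient controls the target direction.** We claim that
$$\mathrm E_k[\kappa^2|u\cdot a|]\le\rho\,(u\cdot g).\tag{10}$$

In the separable case, $u\cdot a\ge0$ and $\kappa^2\le4f(m)$, which gives (10).

In the noisy case, the quantities $\pi_k$, $\|a\|$, $|m|$ and $\bar m=ym$ depend only on $x$. We have
$$f(m)\,(u\cdot a)=\frac{\pi_k(w^*\cdot x)\big(y-\beta\operatorname{clip}(\rho\bar m)\big)}{\max\{1,|m|\}}.$$
The noise condition gives $(w^*\cdot x)\,\mathrm E[y\mid x]\ge(1-2\eta)|w^*\cdot x|$. Therefore
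$$\mathrm E[f(m)(u\cdot a)\mid x]\ \ge\ \frac{(1-2\eta-\beta)\,|u\cdot a|}{\max\{1,|m|\}}\ \ge\ \frac{\kappa^2|u\cdot a|}{\rho}.$$
The last step holds because $\kappa\in\{0,1\}$ vanishes when $|m|\ge1$. Integrating over $\{\|a\|\le1\}$ proves (10).

**The target shrinks.** By (10) and (5),
$$u^\top Cu=\mathrm E_k[\kappa^2(u\cdot a)^2]\le\|u\|\,\rho\,(u\cdot g)\le\frac{2\rho}R\|u\|^2.\tag{11}$$
With (7), this gives $u^\top Nu\le(3d+2\rho)\|u\|^2\le3\rho\|u\|^2$. Lemma 2 now yields
$$\|u_{k+1}\|=\|B^{-1}u\|=\rho^{-2}\big\|(N^{1/2}S(N))^{-1}N^{1/2}u\big\|\le\frac{4\sqrt{3\rho}}{\rho^2}\|u\|\le\frac{\|u\|}\rho.$$

**Few examples are lost.** If $\pi_k>0$ and $\kappa>0$, then $\bar\pi_{k+1}=\pi_k\kappa$. In the noisy case both sides equal one. In the separable case this follows from
$$1+y\,\mu_{k+1}\cdot x=1/\pi_k+y\,w_k\cdot x=(1+m)/\pi_k>0.$$

A lost example fails (4), so $|r\cdot\kappa B^\top a|>1$ for some probe $r$. Since $\|r\|^2\le d\rho^4$, it satisfies $\|\kappa B^\top a\|^2>1/(d\rho^4)$. On the other hand, (7) and Lemma 2 give
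$$\mathrm E_k\|\kappa B^\top a\|^2=\operatorname{Tr}(B^\top CB)\le\frac{\operatorname{Tr}(B^\top NB)}R\le\frac{25d\rho^4}R.$$
By Markov's inequality, the probability of being lost is at most $\zeta+25d^2\rho^8/R\le2/\rho$.

**The final weights.** Since $\|u_0\|=1$, we have $\|u_L\|\le\rho^{-L}\le\gamma/2$. Whenever $\|a_L\|\le1$, assumption (1) gives
$$\gamma\,\pi_L\le|u_L\cdot a_L|\le\gamma/2.$$
Thus $\Pr[\pi_L>1/2]\le\zeta$. ∎

### Theorem 5

Consider a good run. We have $mf(m)\le1$ everywhere, and $mf(m)\le-\rho/4$ for $m<-1/2$. By (5),
$$-\lambda\le1-\frac\rho4\Pr\big[m_k<-1/2,\ \|a_k\|\le1\big].$$
Hence $\Pr[m_k<-1/2]\le4(1+\lambda)/\rho+\zeta\le5/\rho$.

Suppose an example is never lost and has $m_k\ge-1/2$ in every round. By induction, $\pi_k>0$ for all $k\le L$. If also $\pi_L\le1/2$, then
$$y\,\mu_L\cdot x=1/\pi_L-1\ge1.$$
By Lemma 4, the remaining examples have probability at most $7L/\rho+\zeta\le\epsilon$.

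The success probability and the resource bounds follow from Lemma 3, (2) and the definition of $\rho$. ∎

### Proposition 6

Use $n=\lfloor d/2\rfloor$ disjoint pairs of coordinates. Let $K$ be the largest power of two that is at most $1/(4\gamma\sqrt d)$, so that $K\ge\gamma^{-1/2}/8$. For each pair, choose an index $j\in\{0,\dots,K-1\}$ and place in that pair the two positive examples
$$\tfrac12(-j/K,\ 1),\qquad\tfrac12((j+1)/K,\ -1).$$
Take the uniform distribution on these $2n$ examples. The vector with blocks $(1,(j+\frac12)/K)$ has norm at most $\sqrt d$ and inner product $1/(4K)$ with each example. So the margin is at least $\gamma$.

A block $(p,q)$ is correct on both examples of its pair only if $jp/K<q<(j+1)p/K$, which determines $j$. A vector of error at most $1/4$ is correct on both examples in at least $n/2$ pairs. It therefore serves at most $2^nK^{n/2}$ of the $K^n$ distributions. The learner needs at least $K^{n/2}/2^n$ final states, which requires $\Omega(d\log(1/\gamma))$ bits. ∎

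### Theorem 7

Consider a good run. For $|m|\ge1/\rho$,
$$mf(m)=\min\{1,|m|\}\,(\operatorname{sign}(m)-\beta),$$
while $|mf(m)|\le2/\rho$ for $|m|<1/\rho$. Consequently, for every $m$,
$$\Big|mf(m)-\frac1\rho\sum_{j=1}^{\rho}(\operatorname{sign}(m)-\beta)\,\mathbf 1[|m|\ge j/\rho]\Big|\le\frac2\rho.$$
By (5), the average of $\Gamma_k$ over the candidate thresholds is at least $-\lambda-2/\rho$. The chosen threshold therefore satisfies $\Gamma_k(t_k)\ge-\lambda-2/\rho-2\tau$.

Let $\mathcal F_k$ be the event $|m_k|\ge t_k$, and let $\hat y$ be the prediction of the list. On $\mathcal F_k$ we have $\pi_k=1$, so rule $k$ is the first rule that applies. The events $\mathcal F_k$ are thus disjoint, and $y\hat y=\operatorname{sign}(m_k)$ on $\mathcal F_k$. Removing the restriction $\|a_k\|\le1$ from $\Gamma_k$ changes it by at most $2\zeta$, so
$$\mathrm E\big[(y\hat y-\beta)\mathbf 1_{\mathcal F_k}\big]\ge-3/\rho.$$

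An example that lies in no $\mathcal F_k$ and is never lost has $\pi_L=1$. By Lemma 4, the complement of $\bigcup_k\mathcal F_k$ has probability at most $2L/\rho+\zeta\le3L/\rho$. Since $y\hat y-\beta\ge-2$, we obtain $\mathrm E[y\hat y]\ge\beta-9L/\rho$. Therefore
$$\Pr[\hat y\ne y]\le\frac{1-\beta}2+\frac{9L}{2\rho}\le\eta+\frac{6L}\rho\le\eta+\epsilon.$$

The bound on $L$ follows from $\log\rho\ge\Lambda$. The remaining claims follow from Lemma 3 and (2). ∎

### Corollary 8

We include Freund's argument [12] to account for its memory. With $\epsilon=1/32$, Theorem 5 gives a base learner of expected error at most $1/16$ that uses at most $n_0=D^{O(1)}2^{O(\Lambda)}$ examples. It applies to every reweighting of the distribution.

In epoch $s\ge1$, set $\delta=2^{-s}$ and $r=2s$. We construct $r$ halfspaces in turn. Let $e_i(x,y)$ count the errors of the first $i$ on $(x,y)$, and define
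$$\Phi_i(e)=\Pr[e+\operatorname{Bin}(r-i,1/8)\ge r/2],\qquad\omega_i(e)=\Phi_{i+1}(e+1)-\Phi_{i+1}(e)\in[0,1].$$
Since $\Phi_i(e)=\Phi_{i+1}(e)+\omega_i(e)/8$,
$$\Phi_{i+1}(e_{i+1})-\Phi_i(e_i)=\omega_i(e_i)\big(\mathbf 1[\text{halfspace }i+1\text{ errs}]-1/8\big).\tag{12}$$

To construct halfspace $i+1$, read $16n_0r/\delta$ examples and forward each to a new copy of the base learner with probability $\omega_i(e_i)$. If that copy does not finish, use an arbitrary halfspace.

Condition on the earlier halfspaces. If $\mathrm E[\omega_i(e_i)]\ge\delta/r$, Markov's inequality shows that the copy finishes with probability at least $15/16$. The expected error under the reweighted distribution is then at most $1/8$, so (12) has nonpositive expectation. Otherwise, (12) has expectation at most $\delta/r$. Summing over $i$, the majority vote has expected error at most
$$\Phi_0(0)+\delta\le2^r8^{-r/2}+\delta=2\delta.$$

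Epoch $s$ has length $64n_0s^22^s$. Predict arbitrarily in the first epoch, and afterwards with the vote from the preceding epoch. Epoch $s$ contributes $O(n_0s^2)$ expected mistakes. There are $O(\log T)$ epochs, so the total is $O(n_0\log^3T)$.

The memory holds $O(\log T)$ halfspaces, one copy of the base learner, and counters. Each probability $\omega_i(e)$ is a single binomial probability with denominator dividing $8^r$, and can be computed and sampled in $O(r)$ bits. ∎
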